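\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\B}{\mathbb B}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Exc}{\mathrm{Exc}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Kinetic Sampling Without Gradient Lipschitz Continuity in $\widetilde O(d^{22/13})$ Queries, Whatever the Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampling from a strongly log-concave distribution whose potential has a polynomially growing gradient. The known guarantees for tamed kinetic Langevin algorithms are polynomial in the inverse accuracy, in the constants of the problem, and in the dimension $d$, with a degree that increases with the growth order. Assuming a locally H\"older Hessian, we give a preconditioned tamed kinetic algorithm that reaches any accuracy in 2-Wasserstein distance and total variation with $\widetilde O(d^{22/13})$ evaluations of the potential and its gradient. The accuracy, the temperature, and the convexity and smoothness constants enter only through logarithms, and the exponent of $d$ does not depend on the growth order. Most of the preconditioner is read off from Hessians of Moreau--Yosida regularizations, so the covariance of the target is never estimated in full.
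\end{abstract}

\section{Introduction}
The subject of this article is the cost of drawing one sample from
\begin{equation}
\mu_\beta(d\theta)\propto e^{-\beta u(\theta)}\,d\theta ,
\end{equation}
where $u:\R^d\to\R_+$ is strongly convex and $\beta>0$. Kinetic methods add a momentum variable and imitate the diffusion
\[
d\theta_t=v_t\,dt,\qquad dv_t=-\gamma v_t\,dt-\nabla u(\theta_t)\,dt+\sqrt{2\gamma/\beta}\,dB_t ,
\]
whose invariant law is $\pi_\beta=\mu_\beta\otimes\N(0,\beta^{-1}I_d)$.

For a globally Lipschitz gradient, non-asymptotic bounds go back to \cite{Cheng,DR}. Accelerated and high-accuracy results were obtained recently in \cite{Lu,CCRZ,PBPS,Picard,YGC}. When the gradient grows superlinearly, explicit schemes have to be tamed \cite{TULA}. Johnston, Lytras and Sabanis \cite{JLS} gave the first tamed kinetic samplers. Their main theorems yield a $W_2$ error of order $\lambda^{1/5}$ in the stepsize $\lambda$. Lytras and Mertikopoulos \cite{LM} improved this to almost first order, and to almost second order when the Hessian is locally Lipschitz. Related schemes are studied in \cite{WZ,CCHT}.

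The bounds of \cite{JLS,LM} pay polynomially for the largest curvature that the algorithm may meet. Under superlinear growth this curvature is itself a power of the dimension. We show that it need only be paid for logarithmically, at a cost well below $d^2$.

\textbf{Notation.} We write $\B$ for the closed unit ball, $|x|_A^2=\langle x,Ax\rangle$, and $\|\cdot\|$ for the operator norm. The standard Gaussian law is $\N$, and $\xi,\xi',\xi_i$ are independent standard Gaussian vectors. We put
\[
\mu_F\propto e^{-F}\N,\qquad O_bF(x)=\E F(\sqrt{1-b^2}\,x+b\xi),\qquad P_t=O_{\sqrt{1-t^2}},
\]
and also regard $O_b$ as a Markov kernel. The law of $X$ is $\mathcal L(X)$. The symbols $W_2$, $\TV$ and $\KL$ have their usual meaning. The letter $C$ denotes absolute constants. The integer $\Lambda$ is a logarithmic parameter larger than a suitable absolute constant, and $a\lesssim b$ means $a\le\Lambda^Cb$.

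\section{Overview of main results}
\subsection{Assumptions and cost model}
Let $u\in C^2(\R^d)$ be non-negative. A \emph{query} at $x$ returns $u(x)$ and $\nabla u(x)$. Algorithms use exact real arithmetic and know the constants below.

\begin{assumption}[strong convexity]\label{A1}
For some $m>0$ the function $u-m|\cdot|^2$ is convex.
\end{assumption}
\begin{assumption}[local Lipschitz continuity]\label{A2}
For some $L>0$, $l\ge0$ and all $x,y$,
\[|\nabla u(x)-\nabla u(y)|\le L(1+|x|+|y|)^l|x-y|.\]
\end{assumption}
\begin{assumption}[locally H\"older Hessian]\label{A3}
For some $\vartheta\in(0,1]$ and all $x,y$ with $|x-y|\le1$,
\[\|\nabla^2u(x)-\nabla^2u(y)\|\le L(1+|x|+|y|)^l|x-y|^\vartheta.\]
\end{assumption}

The first two assumptions are those of \cite{JLS}. The third quantifies the continuity of the Hessian assumed there. With $\vartheta=1$ it is the condition under which \cite{LM} obtain their best rate. We use it only to fix the precision of finite differences.

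\subsection{Statement of main results}
\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold, let $\varepsilon\in(0,1)$, and for a large absolute constant $C_0$ put
\[
\Lambda=\Big\lceil C_0\frac{1+l}{\vartheta}\log\Big(2+d+L+\frac1m+\beta+\frac1\beta+u(0)+\frac1\varepsilon\Big)\Big\rceil .
\]
The algorithm of Section \ref{sec-alg} makes at most
\[\Lambda^{C}\,d^{22/13}\]
queries in expectation. Its output $(\bar\theta,\bar v)$ satisfies
\[
W_2(\mathcal L(\bar\theta,\bar v),\pi_\beta)\le\varepsilon,\qquad \TV(\mathcal L(\bar\theta,\bar v),\pi_\beta)\le\varepsilon .
\]
\end{theorem}

No warm start and no information on the mean or covariance are required. The algorithm repeatedly changes coordinates and calls a tamed kinetic sampler with the following guarantee.

\begin{theorem}\label{kin}
Let $U:\R^d\to\R_+$ be such that $U-|\cdot|^2/(2\sigma^2)$ is convex and $U\le M$ on $\B$, where $M\ge d$. The algorithm of Section \ref{sec-kin} samples the law proportional to $e^{-U}$ within total variation $\varepsilon$. In expectation it uses at most $CM\sigma\log^C(2+M\sigma/\varepsilon)$ values and subgradients of $U$.
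\end{theorem}

\begin{remark}\label{rem}
For a well-conditioned problem one may skip the preconditioning, and Assumption \ref{A3} with it. Let $D_0=d+\beta u(0)$ and define $r$ by $\beta L\max\{r^2,r^{l+2}\}=D_0$. On $r\B$ we have $u(x)+u(-x)\le2u(0)+L(1+r)^lr^2$, so $\beta u\le(2+2^l)D_0$ there. Theorem \ref{kin} applies to $\beta u(r\,\cdot)$ with $\sigma^{-1}=r\sqrt{2\beta m}$. For fixed $L,l,m,\beta,u(0)$ the cost is $\widetilde O(d^{(l+1)/(l+2)})$. This bound is polynomial in $L$, $1/m$, $1/\beta$ and $\beta u(0)$. Removing that dependence is the purpose of Theorem \ref{main}.
\end{remark}

\subsection{Overview of contributions and comparison with existing literature}
The closest work in this setting is \cite{LM}. It needs $\widetilde O(\varepsilon^{-1})$ iterations under Assumptions \ref{A1}--\ref{A2}, and $\widetilde O(\varepsilon^{-1/2})$ with a locally Lipschitz Hessian. Its prefactors are polynomial in $L$ and $1/m$, and polynomial in $d$ with a degree that grows with $l$. In Theorem \ref{main} the dependence on $\varepsilon$, $L$, $m$ and $\beta$ is polylogarithmic, and the exponent $22/13<1.7$ is the same for every $l$.

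For globally smooth potentials with condition number $\kappa$, the known high-accuracy bounds include $\widetilde O(\kappa^{2/3}d^{1/3})$ \cite{CCRZ} and $\widetilde O(\kappa^{7/6}d^{1/6}+\kappa^{1/2}d^{1/4})$ \cite{Picard}. For bounded $\kappa$ and fixed accuracy, $d^{o(1)}$ queries suffice \cite{OAI}. These results are stronger than ours when $\kappa$ is small. In our setting, localizing them gives $\kappa$ of order $(L/m)(d/\beta m)^{l/2}$.

Logarithmic dependence on the conditioning is classically obtained by bringing the target to isotropic position \cite{LV,JLLV,KV,LPST}. These methods use only function values and estimate the covariance from at least $d$ samples. The bound in \cite{KV}, for example, is $\widetilde O(d^{3.5})$. Even for a nearly isotropic target, the cold-start bound of \cite{KV26} is $\widetilde O(d^{2.5})$.

Our argument has three parts.
\begin{enumerate}
\item The Hessian of a Moreau--Yosida regularization costs $\widetilde O(d)$ queries and sees all thin directions at once. Evaluated at averages of a few samples, it gives coordinates in which a level set contains a unit ball and the covariance has trace $\widetilde O(d)$. Reducing the largest variance to $\omega^2$ then costs $\widetilde O(d^2/\omega)$.
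\item An $n$-particle version needs no samples at all. At cost $\widetilde O(nd)$ it gives coordinates in which the level set contains a unit ball and has diameter $\ell=\widetilde O(d(d/n)^{1/4})$.
\item Confining the target by a Gaussian factor of width $\sigma$ makes a sample cost $\widetilde O(d\sigma)$, and creates a relative entropy of at most $\ell^2/\sigma^2$. If $\sigma^2\gg\omega\ell$, preconditioning the confined law reduces this entropy geometrically.
\end{enumerate}
The choice $n=\sigma=d^{9/13}$ and $\omega=d^{4/13}$ balances the three costs.

Several ingredients are borrowed. The half-turn with a frozen gradient and occasional resampling is from the proximal bouncy particle sampler \cite{PBPS}. We replace its bounces by small velocity jumps, in the spirit of \cite{MRZ}, and control the taming by an identity of Jarzynski type \cite{Jar}. Differentiating $W_2^2$ twice along a kinetic flow is the idea of \cite{Lu}. The recursive passage from $W_2$ to stronger distances follows \cite{Picard} and builds on \cite{LST,CCSW}. Rejection sampling with unbiased estimates appears in \cite{GLL}. The Stein kernel is that of \cite{CFP}. Progressive covariance estimation is from \cite{JLLV}, and estimation along a Markov chain is studied in \cite{KZ}. The use of the first Gaussian chaos and of difference bodies is inspired by \cite{Pisier,Rud}.

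The result has limitations. Unlike the schemes of \cite{JLS,LM}, our algorithm is nested and uses function values. The power of $\Lambda$ is large, and only queries are counted. We have not removed Assumption \ref{A3} from Theorem \ref{main}. We do not claim that $22/13$ is optimal: the lower bound known to us is of order $d$ \cite{Lower}.

\section{First remarks and preliminary statements}
We collect the known results that are used below.

\textbf{(F1)} \cite{BGL}. If $\nu$ is $1$-strongly log-concave and $f$ is $1$-Lipschitz, then $\nu(e^{t(f-\nu(f))})\le e^{t^2/2}$ and $W_2^2(\cdot,\nu)\le2\KL(\cdot|\nu)$. If $F$ is $G$-Lipschitz, then $W_2(\mu_F,\N)\le G$. Hypercontractivity reads $\|P_tf\|_{L^2(\N)}\le\|f\|_{L^{1+t^2}(\N)}$.

\textbf{(F2)} \cite{Pisier,Tropp}. For convex $\varphi$ and Lipschitz $F$,
\[\E\varphi(F(\xi)-\E F(\xi))\le\E\varphi(\tfrac\pi2DF(\xi)\xi').\]
For symmetric $N\times N$ matrices $M_k$ and independent standard normals $g_k$, we have $\E\|\sum g_kM_k\|\le\sqrt{2\log(2N)\|\sum M_k^2\|}$. For independent centred symmetric $Z_i$ with $\|Z_i\|\le a$ and $\|\sum\E Z_i^2\|\le v$,
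\[\PP(\|\textstyle\sum Z_i\|\ge t)\le2N\exp\big(-t^2/(2v+2at/3)\big).\]

\textbf{(F3)} \cite{BGVV,LV}. Let $X\sim\nu\propto e^{-W}$ be log-concave, with mean $b$ and covariance $\Sigma$. For $R=|X-c|_A$, Borell's lemma gives $\PP(R>t\,\E R)\le2e^{-t/C}$ and $\E R\le C\,\mathrm{median}(R)$. Moreover $\E e^{(W(X)-\min W)/2}\le2^d$. A convex set of mass at least $9/10$ contains $b+\frac14\Sigma^{1/2}\B$, because a standardized one-dimensional marginal exceeds $t\ge0$ with probability at least $1/e-t$.

\textbf{(F4)} \cite{Klartag,BGL,CCSW}. The Poincar\'e constant of such a $\nu$ satisfies $C_P\le C\|\Sigma\|\log(2d)$. For $1$-Lipschitz $f$ we have $\nu(e^{(f-\nu(f))/\sqrt{C_P}})\le3$. The proximal kernel draws $y=x+\omega\xi$ and then $x'$ from the law proportional to $e^{-|x'-y|^2/2\omega^2}\nu(dx')$. It is reversible for $\nu$, and has norm at most $(1+\omega^2/C_P)^{-1}$ on mean-zero functions in $L^2(\nu)$.

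\textbf{(F5)} \cite{Vaidya,Dong}. Suppose that every cut given to Vaidya's cutting-plane method preserves a fixed ball of radius $r$ inside a known ball of radius $R$. Then the method receives at most $Cd\log(2dR/r)$ cuts. Next, let $f_1,\dots,f_n$ be convex and $L_0$-Lipschitz, with $f_i$ depending on $d_i$ coordinates, and let $N=\sum d_i$. Given a point within $R$ of a minimizer, $\sum f_i$ can be minimized to accuracy $\iota L_0R$ with $CN\log(N/\iota)$ first-order calls to individual $f_i$.

\section{Moreau--Yosida regularization and changes of coordinates}
\begin{definition}
A \emph{frame} is a pair $(c,A)$ with $A\succ0$. It is \emph{inscribed} in an open convex set $K$ if $c+A^{-1/2}\B\subset K$. It is \emph{admissible} for $K$ if $\PP(c+A^{-1/2}\xi\in K)\ge9/10$. Working \emph{in a frame} means changing coordinates so that $c=0$ and $A=I$.
\end{definition}

\begin{lemma}\label{gauge}
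If $(0,I)$ is admissible for $K$, then it is inscribed. The gauge $\varphi(x)=\inf\{t>0:x\in tK\}$ is then $1$-Lipschitz, and $\E\varphi(M\xi)\le2\|M\|$ for every matrix $M$.
\end{lemma}
\begin{proof}
A half-space missing a point of $\B$ has Gaussian mass less than $0.85$. Hence $\B\subset K$ and $\varphi$ is $1$-Lipschitz. The variable $\varphi(\xi)$ has median and variance at most $1$, so its mean is at most $2$. By Jensen's inequality, the mean of a convex function of a centred Gaussian increases with the covariance.
\end{proof}

The next lemma allows us to enlarge a frame in every direction in which a projection onto $K$ meets little resistance. Put $k_0=10^7$.

\begin{lemma}\label{progress}
Let $(0,I)$ be admissible for $K\subset\R^N$, where $N\le e^\Lambda$. Let $F:\R^N\to K$ be $C^1$ with symmetric derivative $0\preceq DF\preceq I$. Put $\bar x=\E F(\Lambda\xi)$ and $J=\E\, DF(\Lambda\xi)$. If
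\[\varphi(\hat x-\bar x)\le\tfrac1{100},\qquad A'\succeq\tfrac18I+k_0(I-J),\]
then $(\hat x/2,A')$ is admissible for $K$.
\end{lemma}
The proof is in Appendix \ref{app-pre}.

\subsection{The regularized barrier}
By (F5), $\lesssim d$ queries give a point $x_0$ with $\beta u(x_0)\le\min\beta u+1$. Put
\[V=\beta u-\beta u(x_0)+1\ge0,\qquad D=12(d+\Lambda).\]
Let $Q$ be either zero or a non-negative convex quadratic, and define
\[
K_Q=\{V<D,\ Q<D\},\qquad K_Q^-=\{V+Q\le D/2\},\qquad p=\frac V{D-V}+\frac Q{D-Q},
\]
with $p=\infty$ outside $K_Q$. Then $0\le p\le2$ on $K^-_Q$. In a given frame, set
\[
\Phi(z)=\min_x\Big\{p(x)+\frac12|x-z|^2\Big\},\qquad \Psi(z_1,\dots,z_n)=\min_{a\in\R^d}\sum_{i=1}^n\Phi(a+z_i).
\]
Both functions are convex and $C^2$, with Hessian at most $I$. The minimizer $X(z)=z-\nabla\Phi(z)$ lies in $K_Q$. With $H=\nabla^2p(X(z))$,
\begin{equation}\label{MY}
\nabla^2\Phi=H(I+H)^{-1},\qquad |\nabla\Phi(z)|^2\le2\Phi(z)\le4+\dist^2(z,K_Q^-).
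\end{equation}
If $B_i=\nabla^2\Phi(a+z_i)$ at the optimal $a$, then $\nabla_{11}^2\Psi=B_1-B_1(\sum_iB_i)^{-1}B_1$.

\begin{lemma}\label{compute}
Suppose that $K_Q^-\neq\emptyset$, and that $\|A^{\pm1}\|$, $|c|$, the coefficients of $Q$ and the argument $z$ are at most $\exp(\Lambda^C)$. Then $X(z)$ and $\nabla^2\Phi(z)$ can be computed to accuracy $e^{-\Lambda}$ with $\lesssim d$ queries. For $n\le2d$, the same holds for $\nabla^2_{11}\Psi(z)$ with $\lesssim nd$ queries.
\end{lemma}
\begin{proof}
Call a number moderate if it is at most $\exp(\Lambda^C)$. The function $\sum_i(p(x_i)+\frac12|x_i-a-z_i|^2)$ has a moderate minimum. It is strongly convex in $(a,x_1,\dots,x_n)$, with moderate inverse modulus. On moderate sublevel sets of $p$, its first two derivatives and the H\"older constant of $\nabla^2p$ are moderate, by Assumptions \ref{A2} and \ref{A3}.

Continue $t/(D-t)$ linearly beyond a large moderate value. Outside a large moderate ball, replace each summand by a steep cone, after taking their maximum inside the ball. This makes the summands Lipschitz without moving the minimizer. Each depends on $2d$ coordinates. Thus (F5) locates the minimizer to any inverse-moderate precision with $\lesssim nd$ queries.

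At each $x_i$, $d+1$ further gradients give $\nabla^2p$ by finite differences. The formulas above amplify errors by a moderate factor. The case of $\Phi$ is the same with $n=1$ and $a=0$.
\end{proof}

\section{A tamed kinetic scheme}\label{sec-kin}
This section constructs the sampler of Theorem \ref{kin}. Proofs are in Appendix \ref{app-kin}. Here and there,
\[\Lambda=\lceil C_0\log(2+M\sigma/\varepsilon)\rceil,\qquad \delta=\Lambda^{-18},\qquad \zeta=e^{-\Lambda/2}.\]
Strong convexity gives $M\ge1/(2\sigma^2)$. Hence $M\sigma\ge\sqrt{d/2}$, and $\Lambda$ dominates $\log d$.

\subsection{Taming the potential}
Put $f(x)=U(\sigma x)-U(0)-|x|^2/2$, so that the rescaled target is $\mu_f$. Define the radial extension
\[
\tilde f(x)=\min_{0<\alpha\le1}\frac{f(\alpha x)+4M}{\alpha}-4M,\qquad G_0=5M\sigma .
\]

\begin{lemma}\label{tame}
The function $\tilde f$ is convex and $G_0$-Lipschitz. It satisfies $\tilde f\le f$ and $\mu_{\tilde f}(\tilde f=f)\ge1/2$. Given $x$ and $\iota\in(0,1)$, one finds an affine function $\ell\le\tilde f$ with $\ell(x)\ge\tilde f(x)-\iota$ using $C\log(G_0(2+|x|)/\iota)$ queries.
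\end{lemma}

\begin{definition}
A \emph{$(G,\varrho)$-potential} is a function $F(x)=\E f_0(x+s\xi)$, where $s=\varrho/G$ and $f_0$ is convex and $G$-Lipschitz. A \emph{call} at $x$ returns either $f_0(x)$ or a fresh random vector $\mathfrak g(x)$. We require $|\mathfrak g(x)|\le G$, $\E\mathfrak g(x)=\nabla F(x)$ and, for some coupling with $\xi$ and all $v$,
\begin{equation}\label{oracle}
\E|\langle\mathfrak g(x)-\nabla f_0(x+s\xi),v\rangle|\le\Lambda^{-7}|v|.
\end{equation}
\end{definition}

For $0<b<1$, the function $F(a+b\,\cdot)$ is a $(bG,\varrho)$-potential, and $O_bF$ is a $(G\sqrt{1-b^2},\sqrt{\varrho^2+b^2G^2})$-potential. A call to either costs one call to $F$. Jensen's inequality and (F1) give $1\le e^{O_bF}O_be^{-F}\le e^{b^2G^2/2}$. Therefore
\begin{equation}\label{ratio}
\Big|\log\frac{d\mu_{O_bF}}{d(\mu_FO_b)}\Big|\le\frac{b^2G^2}2 .
\end{equation}

\begin{lemma}\label{coin}
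Let $G\le1/\Lambda$ and $\varrho\ge0$. With $O(1)$ values of $f_0$ in expectation, one can toss a coin whose success probability $a(x)\ge e^{-2}$ satisfies
\[\int|a-e^{\N(F)-F-1}|\,d\N\le e^{-2\Lambda}.\]
In particular, rejection from $\N$ samples $\mu_F$ within total variation $e^{-\Lambda}$.
\end{lemma}

\subsection{The scheme}
Let $F$ be a $(G,\varrho)$-potential with $1/(2\Lambda)\le G\le e^{\Lambda/100}$. Put $\tau=\arcsin(\delta/G)$, and let $\lambda=2\tau$ be the stepsize. The state consists of a position $y$ and a momentum $w$. Set
\[F_y(w)=F(y\cos\tau+w\sin\tau),\qquad \Pi(dy,dw)\propto e^{-F_y(w)}\N(dy)\N(dw).\]
The function $F_y$ is a $(\delta,\varrho)$-potential. The law $\Pi$ has first marginal $\mu_FO_{\sin\tau}$ and conditional laws $\Pi_y=\mu_{F_y}$. Jump rates are tamed by the function
\[\chi(q)=\int_0^q\big(1-e^{(|a|-1/4)/\delta}\big)_+\,da\in[-\tfrac14,\tfrac14].\]
One step from $(y_n,w_n)$ consists of three moves.
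\begin{enumerate}
\item \emph{Kick.} Let $g$ be a gradient call to $F_{y_n}$ at a fresh Gaussian point. From $(\mathsf w_0,\mathsf p_0)=(w_n,\xi)$, follow
\[\dot{\mathsf w}=\mathsf p,\qquad\dot{\mathsf p}=-\mathsf w-g\]
for time $\pi$. At the times of a Poisson process of rate $2$, make a gradient call $g'$ to $F_{y_n}$ at $\mathsf w_t$, and put $\mathsf e=g'-g$ and $q=\langle\mathsf e,\mathsf p\rangle$. With probability $(1+\chi(q))/2$, replace $\mathsf p$ by $\mathsf p-\Theta\mathsf e$, where $\Theta$ is a fresh standard exponential variable.
\item \emph{Friction.} With probability $\lambda$ draw $w_n'$ from $\Pi_{y_n}$. Otherwise put $w_n'=\mathsf w_\pi$.
\item \emph{Flight.} Put $y_{n+1}=y_n\cos\lambda+w_n'\sin\lambda$ and $w_{n+1}=y_n\sin\lambda-w_n'\cos\lambda$.
\end{enumerate}
The flight is an orthogonal involution that fixes $y\cos\tau+w\sin\tau$, so it preserves $\Pi$.

A \emph{run} from $x$ starts at $(y_0,w_0)=(x\cos\tau+\xi\sin\tau,\ x\sin\tau-\xi\cos\tau)$ and makes $N=\lceil\Lambda^{27}/\lambda\rceil$ steps. It returns $\bar y=y_n$, for an independent index $n$ drawn with probability proportional to $\sin(\pi n/N)$.

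\subsection{Convergence of the scheme}
For measures $\nu$ and $\mu$, let $\Exc_h(\nu|\mu)$ be the total mass of $(\nu-e^h\mu)_+$. Put $a_H=H\Lambda^{-7}$ if $H>\Lambda^{20}$, and $a_H=0$ if $H=\Lambda^{20}$.

\begin{proposition}\label{run}
Let $H\ge\Lambda^{20}$ and $\delta\sqrt H\le2\varrho/\Lambda$. If $\mathcal L(x)\le e^h\mu_F$ with $0\le h\le4H$, then
\begin{align*}
\Exc_{h+a_H/2}(\mathcal L(\bar y)\,|\,\mu_FO_{\sin\tau})&\le\zeta,\\
W_2^2(\mathcal L(\bar y),\mu_FO_{\sin\tau})&\le C(H\Lambda^{-27}+\varrho).
\end{align*}
\end{proposition}

For a $(G,\Lambda^{-7})$-potential $F$ we now define a recursive procedure. If $G\le1/\Lambda$, it uses Lemma \ref{coin}. Otherwise it starts from $x\sim\N$ and $H=G^2+\Lambda$. While $H>\Lambda^{20}$, it performs $\Lambda$ rounds at level $H$ and then halves $H$. It ends with $\Lambda$ rounds at level $\Lambda^{20}$.

With $\eta=\Lambda^{-3}$ and $b=\sqrt{a_H}/(2G)$, a \emph{round} at level $H$ is as follows.
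\begin{enumerate}
\item Make a run for the potential $O_bF$ from $\sqrt{1-b^2}\,x+b\xi$. Friction steps use Lemma \ref{coin}.
\item Apply the kernel $O_{b'}$ to $\bar y$ to get $z$, where $O_bO_{\sin\tau}O_{b'}=O_\eta$.
\item Put $x=\sqrt{1-\eta^2}\,z+\eta w$, where $w$ is sampled recursively for the potential $F(\sqrt{1-\eta^2}\,z+\eta\,\cdot)$.
\end{enumerate}

\begin{proposition}\label{rec}
If $G\le e^{\Lambda/100}$, the procedure samples $\mu_F$ within total variation $e^{-\Lambda/3}$, with at most $C(1+G)\Lambda^{47}$ calls in expectation.
\end{proposition}

A final rejection step, described in Appendix \ref{app-kin}, removes the smoothing and the taming and gives Theorem \ref{kin}.

\section{Sampling with the preconditioned algorithm}\label{sec-alg}
We return to the setting and the parameter $\Lambda$ of Theorem \ref{main}. The abbreviation w.h.p.\ means outside an event of probability $\lesssim de^{-\Lambda}$.

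Theorem \ref{kin} will be invoked $\lesssim d$ times with accuracy $e^{-\Lambda}$, so by coupling its outputs may be treated as exact. Every subroutine is run with its prescribed parameters. If it exceeds a prescribed iteration or size bound, the algorithm stops and returns $0$. The cost bounds therefore also hold on exceptional events.

\subsection{Construction of the frames}
The next three results are proved in Appendix \ref{app-pre}.

\begin{proposition}\label{first}
With $\lesssim d^{22/13}$ queries one finds, w.h.p., a frame $(c,A)$ inscribed in $K_0$ in which $K_0$ has diameter $\lesssim d^{14/13}$.
\end{proposition}

Put $\sigma=\Lambda^{C_1}d^{9/13}$, where the absolute constant $C_1$ is fixed below. To a frame inscribed in $K_0$ associate
\begin{equation}\label{nu}
Q(x)=\frac{|x-c|_A^2}{2\sigma^2},\qquad \nu\propto e^{-V-Q},\qquad \Delta=\mu_\beta(Q).
\end{equation}
We have $V+Q\le D+1$ on the unit ball of the frame. By Theorem \ref{kin}, a sample of $\nu$ costs $\lesssim d\sigma$ queries.

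Suppose that $\Delta\le d$. Then (F3) gives $\min(V+Q)\le\mu_\beta(V+Q)\le1+3d$, and consequently
\begin{equation}\label{mass}
\nu(K_Q^-)\ge1-e^{-\Lambda}.
\end{equation}
Let $\Sigma$ be the covariance of $\nu$. In the next two lemmas, the geometric bounds do not depend on $C_1$.

\begin{lemma}\label{trace}
With $\lesssim1$ samples of $\nu$ and $\lesssim d$ further queries one finds, w.h.p., a frame $(c',A')$ inscribed in $K_Q$ with $\nu(|\cdot-c'|^2_{A'})\lesssim d$.
\end{lemma}

\begin{lemma}\label{clean}
With $\lesssim d\sigma$ queries one finds, w.h.p., a frame as in Lemma \ref{trace} that also satisfies $\Sigma\preceq Cd^{8/13}A'^{-1}$.
\end{lemma}

\subsection{Convergence of the algorithm}
The algorithm is as follows.
\begin{enumerate}
\item Compute the frame of Proposition \ref{first}.
\item Repeat $\Lambda$ times: form $\nu$ as in \eqref{nu}, and replace the frame by that of Lemma \ref{clean}.
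\item For the last frame, draw $X\sim\nu$ and accept it with probability $\min\{1,e^{Q(X)-1}\}$. Make at most $3\Lambda$ attempts.
\item Let $\bar\theta$ be the projection of $X$ onto $e^{\Lambda/10}\B$ in the original coordinates, and let $\bar v=\xi/\sqrt\beta$.
\end{enumerate}
Each repetition changes the frame matrix by a factor of at most $e^{C\Lambda}$ in either direction. The size hypotheses of Lemma \ref{compute} thus hold throughout, w.h.p.

\begin{proof}[Proof of Theorem \ref{main}]
The query bound follows from the results above. By Proposition \ref{first} and (F3), the first frame has
\[\Delta\le\Lambda^{C_2}d^{28/13}/\sigma^2,\]
where $C_2$ does not depend on $C_1$.

Consider a repetition that starts with $\Delta\le d^{10/13}$. Since $Q\ge0$,
\[\KL(\mu_\beta|\nu)=\mu_\beta(Q)+\log\mu_\beta(e^{-Q})\le\Delta .\]
In the new frame, $\nu$ has Poincar\'e constant $C_P\lesssim d^{8/13}$ by (F4). Let $R=|\cdot-c'|_{A'}$. The entropy inequality and (F4) give
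\[\mu_\beta(R)\le\nu(R)+\sqrt{C_P}\,(\Delta+\log3).\]
Also $\mu_\beta(R^2)\le C\mu_\beta(R)^2$ by (F3). After enlarging $C_2$, the new value of $\Delta$ therefore satisfies
\[
\Delta'\le\Lambda^{C_2}\frac{d+d^{8/13}\Delta^2}{\sigma^2}\le\Lambda^{C_2-2C_1}(1+\Delta).
\]
Choose $2C_1=C_2+4$. Then $\Delta\le d^{10/13}$ holds at every repetition, and at the end $\Delta\le\Lambda^{-3}$.

By (F3), the last $Q$ satisfies $\mu_\beta(Q>1)\le e^{-\Lambda}$. Each attempt in step 3 succeeds with probability at least $1/e$, and the accepted law is proportional to $\min\{1,e^{1-Q}\}\mu_\beta$. Including all exceptional events, we get $\TV(\mathcal L(X),\mu_\beta)\le e^{-\Lambda/2}$.

Finally, $\mu_\beta(|\cdot|^4)\le e^{\Lambda/100}$ by strong convexity and the choice of $\Lambda$. With $R_0=e^{\Lambda/10}$,
\[
W_2^2(\mathcal L(\bar\theta),\mu_\beta)\le8R_0^2e^{-\Lambda/2}+2e^{\Lambda/100}R_0^{-2}\le\varepsilon^2 .
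\]
The projection adds at most $e^{\Lambda/100}R_0^{-4}$ to the total variation. The momentum is exact and independent.
\end{proof}

\appendix
\section{Proofs of the preconditioning results}\label{app-pre}

\begin{proof}[\textbf{Proof of Lemma \ref{progress}}]
Let $t=240/\Lambda$, $Y=P_t[F(\Lambda\,\cdot)]$ and $J_t=P_t[DF(\Lambda\,\cdot)]$. The function $Y$ takes values in $K$. Write
\[Y(g)=\bar x+240Jg+\rho(g).\]
Then $\E\rho(\xi)=0$ and $D\rho=240(J_t-J)$.

Gaussian integration by parts and Bessel's inequality give $\|\sum_k(\partial_kJ_t)^2\|\le t^2/(1-t^2)$. By (F2), $\E\|J_t(\xi)-J\|\le Ct\sqrt\Lambda$. A second use of (F2), together with Lemma \ref{gauge}, gives $\E\varphi(-\rho(\xi))\le C/\sqrt\Lambda$.

Put $\Gamma=120J\xi+30k_0^{-1/2}\xi'$. Then
\[
\tfrac12\hat x+\Gamma=\tfrac12Y(\xi)+\tfrac12Z,\qquad Z=\hat x-\bar x-\rho(\xi)+60k_0^{-1/2}\xi'.
\]
We have $\E\varphi(Z)\le0.01+C/\sqrt\Lambda+120k_0^{-1/2}<0.1$. Hence $\hat x/2+\Gamma\in K$ with probability at least $9/10$. By Lemma \ref{gauge}, the gauge $\varphi'$ of $K-\hat x/2$ satisfies $\E\varphi'(\Gamma)\le2$.

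Treating the eigenvalues of $J$ above and below $1/2$ separately gives
\[A'^{-1}\preceq32J^2+2I/k_0\preceq\mathrm{Cov}(\Gamma)/400.\]
Thus $\E\varphi'(A'^{-1/2}\xi)\le1/10$, and Markov's inequality concludes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{first}}]
Take $Q=0$ and $n=\lceil d^{9/13}\rceil+1\le2d$. Define the convex set
\[\mathcal K=\{z\in(\R^d)^n:\ \text{there is }a\text{ with }a+z_i\in K_0\text{ for all }i\}.\]

\emph{Step 1: a small diameter.} We maintain a matrix $A$ such that $(0,I_n\otimes A)$ is admissible for $\mathcal K$. We may start from $A=e^{3\Lambda}I$, because $K_0\supset x_0+e^{-\Lambda}\B$.

Work in coordinates where $A=I$, and let $z=\Lambda\xi\in(\R^d)^n$. The map $F(z)=z-\nabla\Psi(z)$ takes values in $\mathcal K$. The blocks $r_i=\nabla\Phi(a+z_i)$ of $\nabla\Psi$ are exchangeable and sum to zero. Hence $\E F(z)=0$ and
\[
\E\nabla^2\Psi(z)=(I_n-\tfrac1n\mathbf 1\mathbf 1^{\mathsf T})\otimes\bar B\preceq I_n\otimes\bar B,\qquad \bar B=\tfrac n{n-1}\E\nabla_{11}^2\Psi(z).
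\]
By (F2) and Lemma \ref{compute}, averaging $\Lambda^2$ independent evaluations gives, w.h.p., a symmetric $\hat B$ with $\|\hat B-\bar B\|\le1/(8k_0)$. Put $A'=I/4+k_0\hat B$. Lemma \ref{progress}, with $\hat x=0$, shows that admissibility is preserved.

For $x\in K_0^-$, convexity and $0\le\Phi$, $\Phi(x)\le2$ give
\[s_i(x):=2-\langle r_i,x-a-z_i\rangle\ge0.\]
The sum $\sum_is_i(x)$ equals $2n+\langle\nabla\Psi(z),z\rangle$. By Gaussian integration by parts, its mean is at most $n(2+\Lambda^2d)$. For $v=x-x'$ with $x,x'\in K_0^-$ we have $|\langle r_1,v\rangle|\le s_1(x)+s_1(x')$. Therefore $\E|\langle r_1,v\rangle|\le6\Lambda^2d$.

The variable $\langle r_1,v\rangle$ is centred and $\Lambda|v|$-Lipschitz in $\xi$, so its $L^2$ norm is at most $\Lambda|v|$. Splitting according to whether $|\langle\xi_1,v\rangle|\le\sqrt\Lambda|v|$, we obtain
\[
\langle v,\bar Bv\rangle\le\frac2\Lambda\E[\langle r_1,v\rangle\langle\xi_1,v\rangle]\le12\Lambda^{3/2}d|v|+Ce^{-\Lambda/8}|v|^2 .
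\]
Since $A'\preceq3I/8+k_0\bar B$, the diameter $R$ of $K_0^-$ obeys $R'^2\le R^2/2+C\Lambda^{3/2}dR$. After $C\Lambda$ iterations we have $R\lesssim d$. The dilation of $K_0^-$ by the factor $3$ about $x_0$ contains $K_0$, so $K_0$ also has diameter $\lesssim d$. The cost is $\lesssim nd$.

\emph{Step 2: existence of a common centre.} Work in the final coordinates and put $\alpha=1/(3\sqrt\Lambda)$. By Lemma \ref{gauge} and (F1), the event $\mathcal E=\{\alpha\xi\in\mathcal K,\ -\alpha\xi\in\mathcal K\}$ fails with probability at most $2e^{-2\Lambda}$.

On $\mathcal E$, let $a(\xi)$ be the barycentre of $\{a:a+\alpha\xi_i\in K_0\text{ for all }i\}$, and put $Z=(a(\xi)+a(-\xi))/2$. Off $\mathcal E$, put $Z=x_0$. The function $Z$ is even and invariant under permutations of the blocks. Writing $\bar\xi=\frac1n\sum\xi_i$, convexity gives
\begin{equation}\label{inK}
Z\in K_0,\qquad Z+\tfrac\alpha2(\xi_1-\bar\xi)\mathbf 1_{\mathcal E}\in K_0 .
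\end{equation}
Let $c_*=\E Z$, and let $\mathsf h$ and $\varphi$ be the support function and the gauge of $K_0-c_*$. By \eqref{inK},
\[\mathsf h(\theta)\ge\tfrac\alpha2\E[\langle\theta,\xi_1-\bar\xi\rangle_+\mathbf 1_{\mathcal E}]\ge\alpha|\theta|/10.\]
So $\varphi$ is $(10/\alpha)$-Lipschitz.

For $\theta\ne0$, the function $s=1-\langle\theta,Z-c_*\rangle/\mathsf h(\theta)$ has mean $1$ and takes values in $[0,e^\Lambda]$. Hypercontractivity with $t_0=\Lambda^{-1/2}$ gives $\|P_{t_0}s\|_2\le e$. Put $t=t_0(n/2d)^{1/4}$. Since $s$ is even, it has no first Hermite component, and
\[\|P_ts-1\|_2^2\le e^2(t/t_0)^4=e^2n/(2d).\]
The $n$ variables $\E[P_ts-1\,|\,\xi_i]$ are projections onto orthogonal subspaces and have equal norms. Consequently $q=\E[P_tZ\,|\,\xi_1]-c_*$ satisfies
\[\E\langle\theta,q\rangle^2\le4\mathsf h(\theta)^2/d\quad\text{for all }\theta.\]
If $S$ is the covariance of $q$, this says that $\varphi(S^{1/2}v)\le2|v|/\sqrt d$ for all $v$. Hence $\E\varphi(-q)\le2$.

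Now apply $\E[P_t\,\cdot\,|\,\xi_1]$ to the second inclusion in \eqref{inK}. We get
\[\varphi\big(q+\tfrac{\alpha t}2(1-\tfrac1n)\xi_1-q'\big)\le1,\]
where the error $q'$ comes from $\mathcal E^c$ and satisfies $\E|q'|\le C\sqrt d\,e^{-\Lambda}$. Subadditivity gives $\E\varphi(\xi_1)\le16/(\alpha t)$. By (F1), with $r=\Lambda^{-2}(n/d)^{1/4}$,
\begin{equation}\label{centre}
\PP(\varphi(r\xi_1)>1/4)\le e^{-\Lambda}.
\end{equation}

\emph{Step 3: finding a centre.} Run the cutting-plane method. At a candidate $c$, draw $10\Lambda$ Gaussians $\xi\in\R^d$, and accept $c$ if all the points $c+r\xi$ lie in $K_0$. Otherwise, cut at $c$ with the normal $\nabla V(c+r\xi)$ at a violating point.

By \eqref{centre}, w.h.p.\ every $c''\in c_*+\frac\alpha{20}\B$ satisfies $V(c''+r\xi)<D\le V(c+r\xi)$. So every cut preserves this ball. By (F5), a candidate is accepted after $\lesssim d$ queries. A candidate for which $(c,r^{-2}I)$ is not admissible is accepted with probability at most $e^{-\Lambda}$.

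The accepted frame is inscribed by Lemma \ref{gauge}. In it, $K_0$ has diameter $\lesssim d/r\lesssim d^{14/13}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{trace}}]
We maintain a frame admissible for $K_Q$, and write $T$ for the trace of the covariance of $\nu$ in that frame. We start from $(c,10dA)$, which is admissible by Markov's inequality. Strong log-concavity gives $T\le10d^2\sigma^2\le e^\Lambda$ initially.

\emph{One iteration.} Work in the current frame. Let $y$ be the average of $j=\Lambda^2$ fresh samples $X_1,\dots,X_j$ of $\nu$. Let $\hat x$ and $\hat B$ be the averages of $X(y+\Lambda\xi)$ and $\nabla^2\Phi(y+\Lambda\xi)$ over $\Lambda^4$ independent Gaussians. The new frame is
\[(\hat x/2,\ I/4+k_0\hat B).\]
Given $y$, the vector $\hat x$ is a $\Lambda^{-1}$-Lipschitz function of the Gaussians. By (F1), (F2) and Lemma \ref{gauge}, the hypotheses of Lemma \ref{progress} hold w.h.p.\ for $F=X(y+\cdot)$. So the new frame is admissible.

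\emph{Decrease of the trace.} Choose axes so that $\Sigma=\mathrm{diag}(s_k^2)$. Let $b$ be the mean of $\nu$, and put $Y_i=\Sigma^{-1/2}(X_i-b)$. By (F4), these vectors have Poincar\'e constant at most $C\Lambda$. The Riesz representation theorem gives vector fields $\tau_k$ such that, for all Lipschitz $f$,
\[\E[Y_{i,k}f(Y_i)]=\E\langle\tau_k(Y_i),\nabla f(Y_i)\rangle,\qquad\E|\tau_k(Y_i)|^2\le C\Lambda .\]
Linear $f$ show that $\E\tau_k(Y_i)=e_k$. Thus $\bar\tau_k=\frac1j\sum_i\tau_k(Y_i)$ satisfies $\E|\bar\tau_k-e_k|^2\le C/\Lambda$.

Let $r=\nabla\Phi(y+\Lambda\xi)$, $B=\nabla^2\Phi(y+\Lambda\xi)$ and $E_0=\E\tr(\Sigma B)$. Apply the identity to the $k$-th coordinate of $r$, multiply by $s_k$, and sum over $i$ and $k$:
\[
j\,\E\langle y-b,r\rangle=\sum_ks_k\E\langle\bar\tau_k,\Sigma^{1/2}Be_k\rangle\ge E_0-\sqrt{CT/\Lambda}\,\sqrt{\E\tr(\Sigma B^2)} .
\]
Since $B^2\preceq B$ and $\E|y-b|^2=T/j$, it follows that
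\[E_0\le2\sqrt{jT\,\E|r|^2}+CT/\Lambda.\]
By \eqref{mass} and (F3), we have $b\in K_Q^-$ and $\E\dist^2(X_i,K_Q^-)\le Ce^{-\Lambda/2}T$. Convexity of the squared distance and \eqref{MY} then give
\[\E|r|^2\le4+2\Lambda^2d+Ce^{-\Lambda/2}T.\]
The numerical error of Lemma \ref{compute} adds at most $k_0e^{-\Lambda}T$ to the new trace. Hence
\[\E T'\le T/4+k_0E_0+k_0e^{-\Lambda}T\le T/2+C\Lambda^4d.\]

\emph{Selection and centring.} Until $T\le4C\Lambda^4d$, the conditional mean of $T$ contracts by the factor $3/4$ per iteration. So, w.h.p., one of the first $C\Lambda$ frames has $T\lesssim d$.

Select the frame with the smallest average of $|X-X'|^2$ over $C\Lambda$ fresh pairs of samples. By (F3), w.h.p.\ this average lies between $T/C$ and $C\Lambda^2T$ for each frame. The selected frame therefore has $T\lesssim d$.

Work in this frame and draw one more sample $v$. W.h.p.\ we have $v\in K_Q$ and $|v-b|^2\lesssim d$. Then
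\[K_Q\supset\tfrac12\B+\tfrac12[0,v]\supset\tfrac14v+\tfrac14(I+vv^{\mathsf T})^{1/2}\B .\]
So the frame $(v/4,\,16(I+vv^{\mathsf T})^{-1})$ is inscribed. In it $v$ has norm at most $4$, and all norms have grown by a factor of at most $4$. The required second moment is thus $\lesssim d$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{clean}}]
Work in the frame of Lemma \ref{trace}. For $X\sim\nu$, let $b=\E X$ and $S=\E XX^{\mathsf T}$. Let $T=\Lambda^Cd$ be the known bound on $\tr S$.

Call a frame \emph{$\omega$-good} if it is inscribed in $K_Q$, and in it $\nu$ has second moment at most $CT$ and covariance at most $C\omega^2I$. The present frame is $\sqrt T$-good. We show how to pass from a $2\omega$-good frame to an $\omega$-good one, for $\omega\ge d^{4/13}$.

\emph{Estimation.} Start the proximal kernel of (F4) from a sample of $\nu$, in the $2\omega$-good frame. W.h.p.\ each conditional potential is non-negative and $\lesssim d$ on the unit ball. By Theorem \ref{kin}, a step costs $\lesssim d\omega$ queries.

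Keep every $\Lambda^5$-th point. By (F4), this gives a stationary chain $X_1,\dots,X_k$ whose kernel has norm at most $e^{-\Lambda^3}$ on mean-zero functions. Take $k=\lceil\Lambda^5T/\omega^2\rceil$. Let $\hat b$ and $\hat S$ be the empirical versions of $b$ and $S$. We claim that w.h.p.
\begin{equation}\label{emp}
|\hat b-b|\le\omega,\qquad\tfrac12(S+\omega^2I)\preceq\hat S+\omega^2I\preceq2(S+\omega^2I).
\end{equation}
Replace $X_i$ by $0$ when $|X_i|>C\Lambda\sqrt T$. By (F3), w.h.p.\ this changes no sample, and it changes $b$ and $S$ by at most $e^{-\Lambda}$. The vectors $Y_i=(S+\omega^2I)^{-1/2}X_i$ then satisfy $|Y_i|^2\le Ck/\Lambda^3$ and $\E Y_iY_i^{\mathsf T}\preceq I$. For independent samples, integrating the Bernstein bound in (F2) gives
\[
\E\tr\Big(\frac1k\sum_i(Y_iY_i^{\mathsf T}-\E Y_iY_i^{\mathsf T})\Big)^{2\Lambda}+\E\Big|\frac1{k\omega}\sum_i(X_i-\E X_i)\Big|^{2\Lambda}\le(C/\Lambda)^{2\Lambda}.
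\]
Here the vector term is handled by symmetric dilation.

Expand the left side into products of bounded functions of at most $2\Lambda$ distinct $X_i$. The products of their supremum norms add up to at most $e^{C\Lambda^2}$. Along the chain, each expectation differs from its independent value by at most $2\Lambda e^{-\Lambda^3}$ times that product. The same moment bound therefore holds for the chain, and \eqref{emp} follows from Markov's inequality.

\emph{The new frame.} By (F3) and \eqref{mass},
\[K_Q\supset\tfrac12[0,b]+\tfrac12(b+\tfrac14\Sigma^{1/2}\B)\supset\tfrac34b+\tfrac18S^{1/2}\B .\]
Combine this set, with weight $1/(4\omega)$, with $\B\subset K_Q$. Using $|\hat b-b|\le\omega$, we get
\[
K_Q\supset\frac{3\hat b}{16\omega}+\frac12\B+\frac1{32\omega}S^{1/2}\B\supset\frac{3\hat b}{16\omega}+\frac1{32}(I+S/\omega^2)^{1/2}\B .
\]
By \eqref{emp}, the frame $(3\hat b/(16\omega),\ 2^{11}(I+\hat S/\omega^2)^{-1})$ is $\omega$-good. Every such frame is built from the same base frame, so the constants do not accumulate.

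There are at most $\Lambda$ halvings. Each costs $\lesssim d\sigma+kd\omega\lesssim d\sigma+d^2/\omega\lesssim d\sigma$ queries.
\end{proof}

\section{Proofs of Section \ref{sec-kin}}\label{app-kin}

\begin{proof}[\textbf{Proof of Lemma \ref{tame}}]
We have $\tilde f(x)=\min_{t\ge1}\{tf(x/t)+4M(t-1)\}$. This is a partial minimum of a jointly convex function, so it is convex. Clearly $\tilde f\le f$ and $\tilde f(0)=0$. For $|x|\ge1/\sigma$, the choice $\alpha=1/(\sigma|x|)$ gives $\tilde f(x)\le G_0|x|$. A convex function with this growth is $G_0$-Lipschitz.

Let $R(x)=\langle\nabla\tilde f(x),x\rangle-\tilde f(x)$, which is non-negative. If $\tilde f(x)<f(x)$, the optimal $\alpha$ is less than $1$. Then $\tilde f(tx)+4M\le t(\tilde f(x)+4M)$ for all $t$ near $1$. So $R=4M$ almost everywhere on $\{\tilde f<f\}$.

The bound $f\ge-M-|\cdot|^2/2$ is inherited by $\tilde f$. Integration by parts gives
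\[\mu_{\tilde f}(R)=d-\mu_{\tilde f}(|\cdot|^2+\tilde f)\le2M.\]
Hence $\mu_{\tilde f}(\tilde f<f)\le1/2$.

Any affine minorant $\ell$ of $f$ with $\ell(0)\ge-4M$ is a minorant of $\tilde f$, and so has slope at most $G_0$. Let $\ell_\alpha$ be the tangent plane of $f$ returned at $\alpha x$. If $\ell_1(0)\ge-4M$, take $\ell=\ell_1$. Otherwise bisect $[0,1]$, keeping $\alpha<\alpha'$ with $\ell_\alpha(0)\ge-4M>\ell_{\alpha'}(0)$. Let $\ell$ be the convex combination of $\ell_\alpha$ and $\ell_{\alpha'}$ with $\ell(0)=-4M$.

Since $\ell(\alpha'x)\ge\ell_\alpha(\alpha'x)$, we have $\ell(\alpha x)\ge f(\alpha x)-2G_0(\alpha'-\alpha)|x|$. Therefore
\[\ell(x)=\frac{\ell(\alpha x)+4M}\alpha-4M\ge\tilde f(x)-2G_0|x|\,\frac{\alpha'-\alpha}\alpha .\]
On $\sigma^{-1}\B$ we have $-G_0|\cdot|\le f\le M$. So subgradients at points of $(5\sigma)^{-1}\B$ have norm at most $G_0$, and their tangent planes are at least $-2M$ at the origin. Hence $\alpha'|x|>1/(5\sigma)\ge1/G_0$, and the stated number of bisections suffices.
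\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{coin}}]
Let $W=f_0(\xi'+s\xi)-f_0(x+s\xi)$, and let $\hat W$ be its projection onto $[-1,1]$. Draw a Poisson$(2)$ number of independent copies, and succeed with probability $\prod_i(1+\hat W_i)/2$. Then $a(x)=\exp(\E[\hat W|x]-1)$, whereas $\E[W|x]=\N(F)-F(x)$.

For $x\sim\N$ and fixed $\xi$, the variable $W$ is centred and $\sqrt2G$-Lipschitz in $(x,\xi')$. By (F1), $\|W-\hat W\|_2\le Ce^{-\Lambda^2/C}$ and $\|e^{\N(F)-F}\|_2\le2$. The Cauchy--Schwarz inequality gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{run}}]
Place the $N$ kicks consecutively on the time interval $[0,N\pi]$. Let $\E'$ denote the average over a fresh call $g'$ at the current state, and put $\kappa(q)=q-\chi(q)$. Define a process $S$ with $S_0=0$, drift $\E'\kappa(q)$, and the increment
\[\mathsf j=-\int_0^\Theta\kappa(q-a|\mathsf e|^2)\,da\]
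at each accepted jump. Let $\bar\Pi$ be the law of $(y,g,\mathsf w,\mathsf p)$ at the beginning of a kick when $(y,\mathsf w)\sim\Pi$.

\emph{Step 1: weighted invariance.} Fix $y$ and $g$, and let $\mathsf m(\mathsf w,\mathsf p)$ be the density of $\Pi_y\otimes\N$. The flow preserves volume, and along it $-\frac d{dt}\log\mathsf m=\E'q$. The jump rate and the drift of $S$ add up to $1+\E'q$. So the evolution without jumps, weighted by $e^{-S}$, maps $\mathsf m$ to $e^{-t}\mathsf m$.

For fixed $\mathsf e$, write $\chi_a=\chi(\langle\mathsf e,\mathsf p+a\mathsf e\rangle)$. The weighted jump kernel maps $\mathsf m$ to
\[
\mathsf m(\mathsf w,\mathsf p)\int_0^\infty(1+\chi_\theta)\exp\Big(-\int_0^\theta(1+\chi_a)\,da\Big)d\theta=\mathsf m(\mathsf w,\mathsf p).
\]
Summing over the number of jumps, the weighted evolution maps $\mathsf m$ to $\sum_ke^{-t}t^k\mathsf m/k!=\mathsf m$.

Friction and flight preserve $\Pi$, and $\mathcal L(y_0,w_0)\le e^h\Pi$. Hence the state $\mathsf X_t=(y,g,\mathsf w,\mathsf p)_t$ satisfies, for all $\psi\ge0$ and $s_0$,
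\begin{equation}\label{warm}
\E[\psi(\mathsf X_t)\mathbf 1_{S_t\le s_0}]\le e^{h+s_0}\bar\Pi(\psi).
\end{equation}

\emph{Step 2: the drift of $S$.} Let $\iota_0=e^{-1/(8\delta)}$ and $k=|\kappa|+\iota_0$. We have
\[\kappa'(q)=\min\{1,e^{(|q|-1/4)/\delta}\}\le k(q)/\delta.\]
Since $|\mathsf e|\le2\delta$, Gronwall's lemma gives $|\mathsf j+\Theta\kappa(q)|\le k(q)\Theta(e^{4\delta\Theta}-1)$.

For $|q|\le1/8$ we have $|\kappa|\le\iota_0$, and otherwise $|\chi|\ge1/9$. Thus $\chi\kappa\ge k/9-\iota_0$. Averaging over $\Theta$,
\begin{equation}\label{drift}
\kappa+(1+\chi)\E_\Theta\mathsf j\le-\chi\kappa+C\delta k\le-k/10+\iota_0 .
\end{equation}
The same bound holds for $\hat{\mathsf j}=\mathsf j\mathbf 1_{\Theta\le\Lambda}$. Moreover $|\hat{\mathsf j}|\le2\Lambda k$ and $\E_\Theta\hat{\mathsf j}^2\le Ck^2$.

\emph{Step 3: the first assertion.} Put $q_0=8\delta\sqrt H$. On $[-q_0,q_0]$ we have $k\le k_*$, where $k_*=q_0+1$ if $H>\Lambda^{20}$, and $k_*=e^{-\Lambda}$ if $H=\Lambda^{20}$. Put $\alpha=1/(\Lambda^2k_*)$ and $s_0=2\Lambda/\alpha\le H$.

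Let $\hat S$ be defined like $S$, but omit all contributions with $|q|>q_0$ or $\Theta>\Lambda$. By Step 2, and since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp(\alpha\hat S_t-\alpha\iota_0t)$ is a supermartingale. So $\PP(\sup\hat S\ge s_0/2)\le2e^{-\Lambda}$.

Under $\bar\Pi$, given $\mathsf e$, the variable $q$ is centred Gaussian with variance at most $4\delta^2$. By \eqref{warm},
\[\E\big[\mathbf 1_{S_t\le s_0}\,\E'[(1+|q|)\mathbf 1_{|q|>q_0}]\big]\le Ce^{5H}e^{-8H}.\]
Consider the time up to the first passage of $S$ above $s_0$. The omitted drift has mean absolute integral at most $CNe^{-3H}$. An omitted jump occurs with probability at most $CN(e^{-3H}+e^{-\Lambda})$. Since $N\le e^{\Lambda/50}$,
\begin{equation}\label{sup}
\PP(\sup S>s_0)\le\zeta/2 .
\end{equation}
If $H>\Lambda^{20}$, then $s_0\le a_H/2$. Otherwise $s_0\le\zeta/2$. In both cases \eqref{warm} and \eqref{sup} give the first assertion.

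\emph{Step 4: entropy.} Let $I_n=\E\,\KL(\mathcal L(w_n|y_n)\,|\,\Pi_{y_n})$. By Step 1 and the variational formula for entropy, a kick increases this quantity by at most the mean increment of $S$. By \eqref{drift}, that increment is at most $\pi\iota_0\le\zeta$.

By convexity, friction then leaves at most $(1-\lambda)(I_n+\zeta)$. Neither move changes $y_n$, and the flight preserves the total entropy relative to $\Pi$. That entropy is at most $4H$ initially, so
\begin{equation}\label{ent}
\lambda\sum_{n<N}I_n\le5H .
\end{equation}

\emph{Step 5: the mean force.} Let $b_n=W_2^2(\mathcal L(y_n),\mu_FO_{\sin\tau})$. Fix $n$ and write $y=y_n$. Let $\tilde y$ be its image under the optimal transport map, and put $v=(y-\tilde y)\cos\tau$. With $x(w)=y\cos\tau+w\sin\tau$, define
\[
\mathsf D(w)=F(x(w))-F(x(w)-v),\qquad \mathsf B(w)=\langle\nabla F(x(w)),v\rangle-\mathsf D(w).
\]
The function $\mathsf D$ is $2\delta$-Lipschitz. Convexity gives $\langle\nabla F(x(w)-v),v\rangle\le\mathsf D(w)$.

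The functions $\mathsf D$ and $\mathsf B$ are Gaussian averages, at scale $s$, of the corresponding expressions for $f_0$. The first expression is $2G$-Lipschitz. The second takes values in $[0,2G|v|]$. Thus \eqref{oracle} gives
\begin{equation}\label{dev}
\E|\langle\mathfrak g(x(w)),v\rangle-\mathsf D(w)|\le\mathsf B(w)+2\varrho+\Lambda^{-7}|v|.
\end{equation}
By (F1), a law with density at most $1+e^\Lambda$ relative to $\N$ has mean of norm at most $2\sqrt\Lambda$. Differentiating the Gaussian average therefore shows that $\log(\mathsf B+2e^{-\Lambda}G|v|)$ is $(2\sqrt\Lambda\,\delta/\varrho)$-Lipschitz in $w$, when $v\ne0$.

Under $\Pi_y$, a $1$-Lipschitz function differs from its $\N$-mean by more than $5\sqrt H$ with probability at most $2e^{-8H}$. Combine this with \eqref{warm}, \eqref{sup}, (F1) and $\delta\sqrt H\le2\varrho/\Lambda$. At each time $t$ of the kick, outside an event of probability $\zeta$,
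\begin{equation}\label{good}
|\mathsf D(\mathsf w_t)-\N(\mathsf D)|\le\varrho,\qquad \mathsf B(\mathsf w_t)+2e^{-\Lambda}G|v|\ge\N(\mathsf B)/3 .
\end{equation}

Solving the linear flow gives $\mathsf w_\pi+w_n=-2g-\sum_i\Theta_i\mathsf e_i\sin t_i$, where the sum runs over the accepted jumps. The mean of $\Pi_y$ is $\bar w(y)=-\Pi_y(\nabla F_y)$. Compensating the jumps, we get
\[
\E\langle y-\tilde y,\ w_n+\mathsf w_\pi-2\bar w(\tilde y)\rangle=-\tan\tau\int_0^\pi J(t)\sin t\,dt,
\]
where
\[J(t)=\frac1{\sin\tau}\E\big\langle v,\ \nabla F_y(\mathsf w_t)+\E'[\chi(q)\mathsf e]-\Pi_{\tilde y}(\nabla F_{\tilde y})\big\rangle.\]
Use $|\chi|\le1/4$, apply \eqref{dev} to both $g'$ and $g$, and note that $|\Pi_{\tilde y}(\mathsf D)-\N(\mathsf D)|\le2\delta^2$. This gives
\[
J(t)\ge\E\big[\tfrac34\mathsf B(\mathsf w_t)-\tfrac14\N(\mathsf B)-\tfrac54|\mathsf D(\mathsf w_t)-\N(\mathsf D)|\big]-C(\varrho+\Lambda^{-7}\sqrt{b_n}).
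\]
The bracket is at least $-2e^{-\Lambda}G|v|-2\varrho$ when \eqref{good} holds, and at least $-CG|v|$ always. Since $G\sqrt\zeta\le\Lambda^{-7}$, we conclude that $J(t)\ge-C(\varrho+\Lambda^{-7}\sqrt{b_n})$.

Resampling has probability $\lambda$. By (F1), it contributes at most $\lambda\sqrt{b_n}(\sqrt{2I_n}+4\delta)$. Altogether,
\begin{equation}\label{force}
\E\langle y-\tilde y,\ w_n+w_n'-2\bar w(\tilde y)\rangle\le C\lambda\big(\varrho+(\Lambda^{-7}+\sqrt{I_n})\sqrt{b_n}\big).
\end{equation}

\emph{Step 6: the second assertion.} For $1\le n<N$,
\[y_{n-1}=y\cos\lambda+w_n\sin\lambda,\qquad y_{n+1}=y\cos\lambda+w_n'\sin\lambda.\]
Given $y$, couple each of $w_n$ and $w_n'$ optimally with a variable $\tilde w\sim\Pi_{\tilde y}$. By (F1) and Step 4, the mean squared distances are at most $C(I_n+\delta^2)$. The vector $\tilde y\cos\lambda+\tilde w\sin\lambda$ has law $\mu_FO_{\sin\tau}$.

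Expand the two squares, and use \eqref{force} and $\varrho\ge\Lambda^{-7}/2$. We obtain
\[
b_{n+1}-2b_n+b_{n-1}\le\lambda^2\big(-b_n+C(I_n+\varrho)\big).
\]
Multiply by $c_n=\sin(\pi n/N)$ and sum. By summation by parts, the left side is at least $-(\pi/N)^2\sum c_nb_n$. Since $\lambda N\ge\Lambda^{27}$, \eqref{ent} yields
\[\frac{\sum c_nb_n}{\sum c_n}\le C(H\Lambda^{-27}+\varrho).\]
Convexity of $W_2^2$ under mixtures finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{rec}}]
Write $\mu=\mu_F$, $a=a_H$ and $\Exc_h=\Exc_h(\cdot|\mu)$. At levels above $\Lambda^{20}$ we have $H\le2G^2$. So $b$ and $\sin\tau$ are at most $\eta/2$, and $b'\ge\eta/2$. The potential $O_bF$ has $\varrho=\sqrt{\Lambda^{-14}+a/4}$, which meets the hypothesis of Proposition \ref{run}.

\emph{One round.} Let $\mathcal R$ be the kernel of a round with exact friction steps and an exact recursive call. Its last step maps $\mu O_\eta$ to $\mu$. Applying a kernel to both arguments does not increase $\Exc$. By \eqref{ratio} and Proposition \ref{run}, for $0\le h\le3H$ and every subprobability measure $\nu$,
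\begin{equation}\label{stab}
\Exc_{h+a}(\nu\mathcal R)\le\Exc_h(\nu)+\zeta .
\end{equation}
Here we completed $\min\{\nu,e^h\mu\}$ to a probability measure below $e^h\mu$.

Let $\nu\le e^{3H}\mu$ be a probability measure. Joint convexity of entropy gives $\KL(\nu_1O_{b'}|\nu_2O_{b'})\le W_2^2(\nu_1,\nu_2)/(2b'^2)$. So the entropy of $\mathcal L(z)$ relative to $\mu_{O_bF}O_{\sin\tau}O_{b'}$ is at most $C\Lambda^6(H\Lambda^{-27}+\varrho)$. This is at most $C/\Lambda$ if $a=0$. Otherwise $a\ge\Lambda^{13}$, and it is at most $Ca/\sqrt\Lambda$.

In the first case use Pinsker's inequality. In the second use $\Exc_{a/2}\le2(\KL+1)/a$ and \eqref{ratio}. We get
\begin{equation}\label{prog}
\Exc_a(\nu\mathcal R)\le1/4 .
\end{equation}

\emph{One level.} Let $\nu_0\le e^H\mu$ be a probability measure, and put $\nu_j=\nu_0\mathcal R^j$ for $j\le\Lambda$.

Suppose first that $a>0$. Put $h_j=ja+\log(j+1)\le H/2$ and $\epsilon_j=\Exc_{h_j}(\nu_j)$. Split $\nu_j$ into its part below $e^{h_j}\mu$, its part between $e^{h_j}\mu$ and $e^{2H}\mu$, and the rest. By \eqref{stab}, the rest has mass at most $j\zeta$. Apply \eqref{stab} to the first part. Apply \eqref{prog} to the normalized second part if its mass exceeds $e^{-\Lambda}$. Since $e^{h_j+a}+e^a\le e^{h_{j+1}}$,
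\[\epsilon_{j+1}\le\epsilon_j/4+(j+2)\zeta.\]
Hence $\Exc_{H/2}(\nu_\Lambda)\le C\Lambda\zeta$.

Now suppose that $a=0$. By \eqref{stab}, we may keep $\nu_j\le e^H\mu$ at a cost of $\zeta$ in total variation per round. Also $\TV(\mu\mathcal R,\mu)\le\zeta$. Write $\nu_j-\mu=\epsilon_j(\nu^+-\nu^-)$, where $\epsilon_j=\TV(\nu_j,\mu)$. If $\epsilon_j\ge e^{-\Lambda}$, then \eqref{prog} applies to both $\nu^+$ and $\nu^-$. So $\epsilon_{j+1}\le\epsilon_j/2+3\zeta$, and the final error is at most $C\Lambda\zeta$.

\emph{Conclusion.} By (F1), $\Exc_{G^2+\Lambda}(\N)\le e^{-\Lambda}$. A law with $\Exc_H\le\epsilon$ is within total variation $\epsilon$ of a law below $e^H\mu$. So one instance of the procedure, with exact subroutines, has error at most $C\Lambda^2\zeta$.

An instance has at most $\Lambda^2$ rounds. Each round uses $CG\Lambda^{45}$ calls in expectation, and one recursive instance with parameter $G\Lambda^{-3}$. The costs over the depths of the recursion form a geometric series with sum at most $C(1+G)\Lambda^{47}$. This number also bounds the number of instances and of friction steps. Adding their errors gives at most $e^{-\Lambda/3}$.
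\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{kin}}]
Let $G=G_0+1$, $b=\Lambda^{-7}/G$ and $F=O_b\tilde f$. Use Lemma \ref{tame} with $\iota=e^{-6\Lambda}$, and let $g(z)$ be the slope it returns at $z$.

\emph{The calls.} Put $Z=\sqrt{1-b^2}\,x+b\xi$ and $t=e^{-3\Lambda}$. For a unit vector $v$, the subgradient inequalities give
\[
|\langle g(Z)-\nabla\tilde f(Z),v\rangle|\le\frac{\tilde f(Z+tv)+\tilde f(Z-tv)-2\tilde f(Z)+2\iota}t .
\]
The Gaussian smoothing of $\tilde f$ at scale $b$ has Hessian at most $G/b$. So the right side has mean at most $tG/b+2\iota/t\le e^{-2\Lambda}$.

For the analysis only, with probability $e^{-\Lambda}$ replace $g(Z)$ by
\[\E g(Z)+e^\Lambda\,\E[\nabla\tilde f(Z)-g(Z)].\]
The modified vector has mean $\E\nabla\tilde f(Z)$ and norm at most $G$. Multiplied by $\sqrt{1-b^2}$, it makes $F$ a $(G\sqrt{1-b^2},\Lambda^{-7})$-potential. The actual and the modified algorithms can be coupled so that they disagree with probability at most $2e^{-\Lambda}$ per call. This includes the effect of the value error $\iota$ on the coins.

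\emph{The rejection step.} Draw $x$ by Proposition \ref{rec}, and put $Z=\sqrt{1-b^2}\,x+b\xi$. Toss the coin of Lemma \ref{coin} at $\xi$, for the function $\tilde f(\sqrt{1-b^2}\,x+b\,\cdot)$. Toss a second coin with success probability $e^{\tilde f(Z)-f(Z)}$. Return $\sigma Z$ if both succeed.

Up to the errors already bounded, the subprobability law of an accepted $Z$ is $e^{-1-f}\N/\N(e^{-F})$. By Jensen's inequality and Lemma \ref{tame}, its mass is at least $1/(2e)$. Hence $C\Lambda$ attempts suffice.

\emph{The cost.} By the form of the updates, each query point has norm at most $C$ times the following sum: the number of operations so far, plus the norms of all Gaussian and exponential variables drawn so far. The mean of this sum is at most $\sqrt d\,G\Lambda^C\le e^{\Lambda/10}$.

We abandon the computation if a query point leaves $e^\Lambda\B$. This has probability at most $\zeta$. Each call then costs at most $C\Lambda$ queries by Lemma \ref{tame}. The expected total is $\lesssim M\sigma$, and the total variation error is at most $e^{-\Lambda/4}\le\varepsilon$.
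\end{proof}

\section{Table of constants}
\begin{center}
\begin{tabular}{lll}
\toprule
Quantity & Role & Size, up to powers of $\Lambda$\\
\midrule
$D$ & height of the level set & $d$\\
$n$ & particles used for the first frame & $d^{9/13}$\\
$\ell$ & diameter in the first frame & $d^{14/13}$\\
$\sigma$ & width of the Gaussian confinement & $d^{9/13}$\\
$\Delta$ & initial bound on $\KL(\mu_\beta|\nu)$ & $d^{10/13}$\\
$T$ & trace of the covariance after Lemma \ref{trace} & $d$\\
$\omega^2$ & largest variance after Lemma \ref{clean} & $d^{8/13}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{thebibliography}{99}\small
\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BGVV} S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. AMS, 2014.
\bibitem{TULA} N. Brosse, A. Durmus, \'E. Moulines, S. Sabanis. The tamed unadjusted Langevin algorithm. \emph{Stochastic Process. Appl.}, 2019.
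\bibitem{CCHT} C. Chen, X. Chen, J. Hong, M. V. Tretyakov. Explicit geometric integrators for Langevin equations with superquadratic potentials. arXiv:2611.19791.
\bibitem{PBPS} F. Chen, S. Chewi, J. Lu, M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.
\bibitem{Picard} F. Chen, S. Chewi, J. Lu, M. S. Zhang. Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906.
\bibitem{CCRZ} F. Chen, S. Chewi, A. Rakhlin, M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.
\bibitem{CCSW} Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022.
\bibitem{Cheng} X. Cheng, N. Chatterji, P. Bartlett, M. Jordan. Underdamped Langevin MCMC: a non-asymptotic analysis. COLT, 2018.
\bibitem{Lower} S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.
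\bibitem{CFP} T. Courtade, M. Fathi, A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2019.
\bibitem{DR} A. Dalalyan, L. Riou-Durand. On sampling from a log-concave density using kinetic Langevin diffusions. \emph{Bernoulli}, 2020.
\bibitem{Dong} S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. NeurIPS, 2022.
\bibitem{GLL} S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.
\bibitem{Jar} C. Jarzynski. Nonequilibrium equality for free energy differences. \emph{Phys. Rev. Lett.}, 1997.
\bibitem{JLLV} H. Jia, A. Laddha, Y. T. Lee, S. Vempala. Reducing isotropy and volume to KLS. STOC, 2021.
\bibitem{JLS} T. Johnston, I. Lytras, S. Sabanis. Kinetic Langevin MCMC sampling without gradient Lipschitz continuity -- the strongly convex case. arXiv:2301.08039.
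\bibitem{Klartag} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, 2023.
\bibitem{KV} Y. Kook, S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. STOC, 2025.
\bibitem{KV26} Y. Kook, S. Vempala. Thin-shell stability of Gaussian cooling: logconcave sampling with sesteric complexity from a cold start. arXiv:2609.15884.
\bibitem{KZ} Y. Kook, M. S. Zhang. Covariance estimation using Markov chain Monte Carlo. Preprint, 2024.
\bibitem{LST} Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.
\bibitem{LPST} Y. P. Liu, R. Peng, A. Stepin, C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706.
\bibitem{LV} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 2007.
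\bibitem{Lu} J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.
\bibitem{LM} I. Lytras, P. Mertikopoulos. Contractive kinetic Langevin samplers beyond global Lipschitz continuity. arXiv:2509.12031.
\bibitem{MRZ} P. Monmarch\'e, M. Rousset, P.-A. Zitt. Exact targeting of Gibbs distributions using velocity-jump processes. \emph{Stoch. PDE Anal. Comput.}, 2023.
\bibitem{OAI} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.
\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, Springer, 1986.
\bibitem{Rud} M. Rudelson. Distances between non-symmetric convex bodies and the $MM^*$-estimate. \emph{Positivity}, 2000.
\bibitem{Tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem{Vaidya} P. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Math. Programming}, 1996.
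\bibitem{WZ} Z. Wang, Y. Zhang. Tamed stochastic gradient Hamiltonian Monte Carlo. arXiv:2607.14862.
\bibitem{YGC} B. Yuan, W. Guo, Y. Chen. Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248.
\end{thebibliography}
\end{document}
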